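# Stationary points and local minimizers of D-gap functions of strongly monotone mixed variational inequalities: translation invariant kernels and the Funk distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the regularizing kernels whose D-gap function has only solutions as stationary points, for all smooth strongly monotone mixed variational inequalities. The kernels are continuously differentiable on $\Omega\times\Omega$, where $\Omega\subset\mathbb R^n$ is open and convex and $n\ge2$. In the second variable they are strictly convex, superlinear, and tend to infinity at $\partial\Omega$. Such a kernel has the property in exactly two cases: $\Omega=\mathbb R^n$ and the kernel is translation invariant, or $\Omega$ is bounded and the kernel is an increasing function of the Funk distance. For compact-valued, maximal, strongly monotone operators, the D-gap function of Zhang, Gong, Li and Zhou can have local minimizers which are not solutions, whatever the kernel. Taking one minimum over the operator's values, in place of two, excludes such minimizers for exactly the two families above.

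**Keywords:** variational inequality; D-gap function; stationary point; set-valued mapping; Funk distance

**Mathematics Subject Classification:** 47J20, 90C33, 52A20

## INTRODUCTION

Put $H=\mathbb R^n$ with $n\ge2$, and write $C(H)$ for the family of nonempty compact subsets of $H$. Given $T:H\to C(H)$ and a proper, convex, lower semicontinuous function $f$, we seek $u\in H$ and $w\in T(u)$ with

$$\langle w,v-u\rangle+f(v)-f(u)\ge0\quad\text{for all }v\in H.\tag{1.1}$$

We call this problem $MVIP(T,f)$. It is the problem $GSMVIP(T,g,\varphi)$ of Zhang, Gong, Li and Zhou [1], with $g$ the identity and $\varphi=f$. Two special cases will be used.

(1) If $T$ is single-valued and $f$ is the indicator function of a closed convex set $S$, then (1.1) is the classical variational inequality on $S$.

(2) If moreover $T$ is the gradient of a strongly convex quadratic function, then (1.1) is a strongly convex quadratic program over $S$.

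Following Wu, Florian and Marcotte [2], the gap function of [1] is regularized by a kernel $\phi:H\times H\to\mathbb R$ with these properties.

- **C.1** $\phi$ is of class $C^1$.
- **C.2** $\phi\ge0$.
- **C.3** For some $\lambda>0$, all the functions $\phi(u,\cdot)-\lambda\|\cdot\|^2$ are convex.
- **C.4** The zero set of $\phi$ is the diagonal.
- **C.5** For some $k>0$, all the maps $\nabla_2\phi(u,\cdot)$ are $k$-Lipschitz.

The D-gap function $D_{\alpha\beta}$ is the difference of two such gap functions. The error bounds of [1] treat all these kernels alike. A descent method, however, can stop at any stationary point. We therefore ask: *for which kernels is every stationary point, or every local minimizer, of the D-gap function a solution?*

The D-gap function is due to Peng [3]. The closest earlier result is that of Yamashita, Taji and Fukushima [4]. For the classical problem, they show that stationary points are solutions when the Jacobian of $T$ is positive definite and $\nabla_1\phi=-\nabla_2\phi$. The last identity says that $\phi$ is translation invariant. Mixed problems are treated by Konnov [5], and locally Lipschitz single-valued operators with the quadratic kernel by Li, Meng and Yang [6]. We know of no earlier necessary condition on the kernel, and of no earlier kernel with the property which is not translation invariant.

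We answer the question for a class which also contains barrier kernels on open convex sets (Definition 2.1).

- Theorem 3.1 gives the classification. On the whole space, the condition of [4] is necessary. On a bounded domain, exactly the functions of the Funk distance succeed. On any other domain, no kernel of the class succeeds.
- Theorem 4.1 gives the same classification for local minimizers. It covers compact-valued, maximal, strongly monotone operators, through a modified D-gap function.
- Theorem 4.2 shows that under C.1–C.5 every non-invariant kernel already fails on a quadratic program with one linear equality constraint.
- Theorem 5.1 shows that for set-valued operators the unmodified function of [1] fails for every kernel.

The Funk distance was introduced in [7], and the description of its balls as homothetic copies of the domain is classical [8]. For this distance, identity (2.3) below is a form of Okada's equation [9]. The hyperplane property in the proof of Theorem 4.2 is analogous to the flatness of equidistant loci in metric geometry [10]. The first step of Lemma 4.2 adapts an argument of Poliquin and Rockafellar [11].

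## 2. Definitions and assumptions

Throughout, $\Omega\subset H$ is nonempty, open and convex, $0<\alpha<\beta$ are fixed, and $\operatorname{dom}f$ meets $\Omega$.

**Definition 2.1** A *kernel* on $\Omega$ is a function $\phi:\Omega\times\Omega\to[0,\infty)$ such that:

- **K.1** $\phi$ is of class $C^1$.
- **K.2** $\phi(u,v)=0$ exactly when $u=v$.
- **K.3** Each $\phi(u,\cdot)$ is strictly convex.
- **K.4** For compact $C\subset\Omega$ and $r>0$, the set $\{(u,v)\in C\times\Omega:\phi(u,v)\le r(1+\|v\|)\}$ is compact.

Conditions C.1–C.4 give $\phi(u,v)\ge\lambda\|u-v\|^2$, so they imply K.1–K.4 with $\Omega=H$.

For $s>0$ put $B_s(u)=\{v:\phi(u,v)\le s\}$. This is a compact convex neighbourhood of $u$ in $\Omega$, with boundary $\{v:\phi(u,v)=s\}$. Also $\nabla_2\phi(u,u)=0$, and $\langle\nabla_2\phi(u,v),v-u\rangle>0$ for $v\ne u$.

If $\Omega$ is bounded, its *Funk distance* is
$$d_\Omega(u,v)=\log\frac{\|z-u\|}{\|z-v\|},\qquad d_\Omega(u,u)=0,$$
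where $z$ is the point at which the ray from $u$ through $v$ meets $\partial\Omega$. Thus
$$\{v:d_\Omega(u,v)=r\}=e^{-r}u+(1-e^{-r})\,\partial\Omega.\tag{2.1}$$

**Definition 2.2** A kernel is of *Minkowski type* if $\Omega=H$ and $\phi(u,v)$ depends only on $v-u$. It is of *Funk type* if $\Omega$ is bounded and $\phi=\theta\circ d_\Omega$ for an increasing homeomorphism $\theta$ of $[0,\infty)$.

Put $c(s)=1$ in the first case and $c(s)=\exp(-\theta^{-1}(s))$ in the second. Then $c$ is continuous, positive and nonincreasing, and for all $u'\in\Omega$,
$$\phi\big(u',v+c(s)(u'-u)\big)=s\quad\text{whenever }\phi(u,v)=s.\tag{2.2}$$
Differentiation in $u'$ gives
$$\nabla_1\phi=-c(\phi)\nabla_2\phi.\tag{2.3}$$

**Remark 2.1** A bounded $\Omega$ carries a kernel of Funk type if and only if it is strictly convex with $C^1$ boundary. Necessity holds because $\overline\Omega$ is homothetic to $B_s(u)$.

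For sufficiency take $\phi=d_\Omega^2=\log^2(1-F)$, where $F$ is the gauge of $\Omega-u$ evaluated at $v-u$. By the implicit function theorem and homogeneity, $F$ is $C^1$ off the diagonal, with gradient bounded near each point of the diagonal. This gives K.1, and K.2 is clear. The gauge has a strictly convex unit ball, and $\log^2(1-t)$ is increasing and strictly convex on $[0,1)$, which gives K.3. Finally, K.4 follows from (2.1).

**Definition 2.3** The map $T$ is *strongly monotone* if, for some $\delta>0$,
$$\langle w-w',u-u'\rangle\ge\delta\|u-u'\|^2\quad\text{whenever }w\in T(u),\ w'\in T(u').$$
A stationary point or local minimizer in $\Omega$ is *spurious* if it does not solve (1.1).

**Lemma 2.1** (Nagumo; [12, Chapter 4]) Let $\tau$ be a continuous vector field on an open set $U\subset\mathbb R^2$, and let $Z$ be relatively closed in $U$. Suppose that $\operatorname{dist}(a+\varepsilon\tau(a),Z)=o(\varepsilon)$ as $\varepsilon\downarrow0$ for every $a\in Z$. Then each $a\in Z$ is the initial point of a solution of $\dot v=\tau(v)$ which stays in $Z$ for some positive time.

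**Lemma 2.2** [13, Chapter 12] Let $A,A'$ be maximal monotone operators on $H$.

(i) $I+A$ is onto, and $A$ is onto if its domain is bounded.

(ii) $A+A'$ is maximal monotone if $\operatorname{dom}A$ meets $\operatorname{int}\operatorname{dom}A'$.

(iii) If $\operatorname{dom}A=H$, then $A$ is bounded on bounded sets.

(iv) If $F$ is continuous and monotone on a nonempty closed convex set $C$ with normal cone $N_C$, then $F+N_C$ is maximal monotone.

For $u\in\Omega$, $w\in H$ and $\rho\in\{\alpha,\beta\}$, set
$$\psi_\rho(u,w)=\sup_{v\in\Omega}\{\langle w,u-v\rangle-f(v)-\rho\phi(u,v)\},\qquad\Delta=\psi_\alpha-\psi_\beta.$$
We consider two D-gap functions on $\Omega$:
$$D_{\alpha\beta}(u)=\min_{w\in T(u)}\psi_\alpha(u,w)-\min_{w\in T(u)}\psi_\beta(u,w),\qquad\widehat D_{\alpha\beta}(u)=\min_{w\in T(u)}\Delta(u,w).$$
The first is the function of [1, Section 4], with the term $f(u)$ cancelled as it is there. For single-valued $T$, both equal $\Delta(u,T(u))$.

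**Lemma 2.3** The supremum defining $\psi_\rho$ is attained at a unique point $v_\rho(u,w)\in\Omega$, characterized by
$$-w-\rho\nabla_2\phi(u,v_\rho)\in\partial f(v_\rho).\tag{2.4}$$
The functions $\psi_\rho$ are $C^1$. With $a=v_\alpha(u,w)$ and $b=v_\beta(u,w)$,
$$\nabla_u\Delta=\beta\nabla_1\phi(u,b)-\alpha\nabla_1\phi(u,a),\qquad\nabla_w\Delta=b-a,\tag{2.5}$$
$$(\beta-\alpha)\phi(u,b)\le\Delta(u,w)\le(\beta-\alpha)\phi(u,a).\tag{2.6}$$
Moreover $0\le\widehat D_{\alpha\beta}\le D_{\alpha\beta}$, and each function vanishes exactly at the solutions in $\Omega$.

**Proof:** Since $f$ has an affine minorant, K.4 confines the maximization to a compact subset of $\Omega$, locally uniformly in $z=(u,w)$. Lower semicontinuity and K.3 now give existence, uniqueness and continuity of $v_\rho$. Its optimality condition is (2.4).

Put $h(z,v)=\langle w,u-v\rangle-\rho\phi(u,v)$. Then
$$h(z',v_\rho(z))-h(z,v_\rho(z))\le\psi_\rho(z')-\psi_\rho(z)\le h(z',v_\rho(z'))-h(z,v_\rho(z')).$$
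The mean value theorem yields $\nabla\psi_\rho(z)=\nabla_zh(z,v_\rho(z))$, hence (2.5). Testing $\psi_\alpha$ with $b$ and $\psi_\beta$ with $a$ gives (2.6).

If $w$ minimizes $\psi_\alpha(u,\cdot)$ over $T(u)$, then $D_{\alpha\beta}(u)\ge\Delta(u,w)\ge\widehat D_{\alpha\beta}(u)\ge0$. If $\widehat D_{\alpha\beta}(u)=0$, then $b=u$ for some $w\in T(u)$, and (2.4) is (1.1). Conversely, $\psi_\rho(u,\cdot)\ge-f(u)$, with equality at $w$ when $(u,w)$ solves (1.1). In that case $D_{\alpha\beta}(u)=0$. ∎

## 3. The stationary points of the D-gap function of $MVIP(T,f)$

For $u,a,b\in\Omega$ define
$$m=\langle\beta\nabla_2\phi(u,b)-\alpha\nabla_2\phi(u,a),\,a-b\rangle,\qquad\widetilde m=\langle\beta\nabla_1\phi(u,b)-\alpha\nabla_1\phi(u,a),\,b-a\rangle.$$
If $a=v_\alpha(u,w)$ and $b=v_\beta(u,w)$, then $m\ge0$ by (2.4) and the monotonicity of $\partial f$. In this case $\widetilde m=\langle\nabla_u\Delta,\nabla_w\Delta\rangle$. We study the condition
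$$m\ge0\ \Longrightarrow\ \widetilde m\ge0\qquad\text{for all }u,a,b\in\Omega.\tag{3.1}$$

Suppose that $a\ne b$ and $m\ge0$. Put $r_a=\langle\nabla_2\phi(u,a),a-b\rangle$ and $r_b=\langle\nabla_2\phi(u,b),a-b\rangle$. Strict convexity gives $r_a>\phi(u,a)-\phi(u,b)>r_b$, so $\beta r_b\ge\alpha r_a>\alpha r_b$. Hence
$$r_a>r_b>0,\qquad\phi(u,a)>\phi(u,b)>0.\tag{3.2}$$
If also $\nabla_1\phi=-\gamma\nabla_2\phi$ off the diagonal for a scalar function $\gamma$, then
$$\widetilde m=\gamma(u,b)\,m+\alpha r_a\big(\gamma(u,b)-\gamma(u,a)\big).\tag{3.3}$$

**Lemma 3.1** Suppose that (3.1) fails. Then $D_{\alpha\beta}$ has a spurious stationary point for some strongly convex quadratic program over a segment. It also has a spurious strict local minimizer for some single-valued, Lipschitz, strongly monotone $T$.

**Proof:** Take $u,a,b$ with $m\ge0>\widetilde m$, so that $a\ne b$. Let $f$ be the indicator function of $[a,b]$, and put $w=-\beta\nabla_2\phi(u,b)$. By (2.4), $v_\beta(u,w)=b$. The inequality $m\ge0$ is (2.4) for $v_\alpha(u,w)=a$. Also $-w\notin\partial f(u)$, since otherwise $a=b=u$.

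Let $X=\nabla_u\Delta(u,w)$ and $Y=\nabla_w\Delta(u,w)$. Since $\langle X,Y\rangle<0$, the symmetric operator
$$M=I-\frac{Y\otimes Y}{\|Y\|^2}-\frac{X\otimes X}{\langle X,Y\rangle}$$
is positive definite, and $MY=-X$. For small $\varepsilon\ge0$ the map
$$T(x)=w+M(x-u)+\varepsilon\|x-u\|Y$$
is Lipschitz and strongly monotone, and
$$D_{\alpha\beta}(x)=D_{\alpha\beta}(u)+\varepsilon\|Y\|^2\|x-u\|+o(\|x-u\|).$$
Take $\varepsilon=0$ for the first assertion and $\varepsilon>0$ for the second. ∎

**Lemma 3.2** If (3.1) holds, then for each $s>0$ there is $c(s)\ge0$ such that
$$B_s(u')=B_s(u)+c(s)(u'-u)\qquad\text{for all }u,u'\in\Omega.\tag{3.4}$$

**Proof:** *Step 1: the two gradients are parallel.* Let $a\ne u$ and $\langle\nabla_2\phi(u,a),e\rangle>0$, and put $b=a-\varepsilon e$. As $\varepsilon\downarrow0$,
$$m/\varepsilon\to(\beta-\alpha)\langle\nabla_2\phi(u,a),e\rangle>0,\qquad\widetilde m/\varepsilon\to-(\beta-\alpha)\langle\nabla_1\phi(u,a),e\rangle.$$
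So $\langle\nabla_1\phi(u,a),e\rangle\le0$ for all $e$ in this open half-space. Therefore $\nabla_1\phi=-\gamma\nabla_2\phi$ off the diagonal, with $\gamma\ge0$ continuous.

*Step 2: $\gamma(u,\cdot)$ is constant on $\partial B_s(u)$.* Fix an oriented affine plane $\Pi$ through $u$, and let $U=(\Omega\cap\Pi)\setminus\{u\}$. Let $\nu$ be the gradient of the restriction of $\phi(u,\cdot)$ to $U$. It does not vanish. Let $\tau$ be $\nu$ rotated through a right angle in $\Pi$.

For $a\in U$ and $b=a+\varepsilon(\tau(a)+\sigma\nu(a))$,
$$m/\varepsilon\to-(\beta-\alpha)\sigma\|\nu(a)\|^2\qquad(\varepsilon\downarrow0),$$
uniformly for $|\sigma|\le1$. By the intermediate value theorem there are $\sigma_\varepsilon\to0$ for which $m=0$. For the corresponding points $b_\varepsilon$, (3.1)–(3.3) give $\gamma(u,b_\varepsilon)\ge\gamma(u,a)$.

Thus every set $Z=\{v\in U:\gamma(u,v)\ge\gamma_0\}$ satisfies the hypothesis of Lemma 2.1. A solution of $\dot v=\tau(v)$ starting on the closed $C^1$ curve $\Gamma=\Pi\cap\partial B_s(u)$ moves along $\Gamma$ with nonzero speed and fixed orientation. The closed set $Z\cap\Gamma$ therefore contains a forward arc from each of its points, so it is empty or equal to $\Gamma$.

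Hence $\gamma(u,\cdot)$ is constant on $\Gamma$. Any two points of $\partial B_s(u)$ lie in a plane with $u$, so it is constant on $\partial B_s(u)$. Call its value $c(u,s)$. By K.4, this is continuous in $u$.

*Step 3: $c(u,s)$ does not depend on $u$.* Take $u_0,u_1\in\Omega$ and $v_0\in\partial B_s(u_0)$, and put $u_t=u_0+t(u_1-u_0)$. Peano's theorem gives a solution of
$$\dot v=\gamma(u_t,v)(u_1-u_0),\qquad v(0)=v_0.$$
By Step 1, $\phi(u_t,v(t))$ has derivative zero, so it equals $s$. By K.4 the solution extends to $[0,1]$, and
$$v(1)=v_0+\bar c(u_0,u_1)(u_1-u_0),\qquad\bar c(u_0,u_1)=\int_0^1c(u_t,s)\,dt.$$
The number $\bar c(u_0,u_1)$ is symmetric in its arguments and independent of $v_0$. Taking convex hulls, and then exchanging $u_0$ and $u_1$, we get
$$B_s(u_1)=B_s(u_0)+\bar c(u_0,u_1)(u_1-u_0).$$
No nonzero translation preserves a nonempty compact set. So for any third point $u_2$,
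$$\bar c(u_0,u_1)(u_1-u_0)+\bar c(u_1,u_2)(u_2-u_1)=\bar c(u_0,u_2)(u_2-u_0).$$
If the three points are not collinear, the three coefficients agree. For $u_0\ne u_1$, let $u_2\to u_0$ from outside their line. This gives $\bar c(u_0,u_1)=c(u_0,s)$, and by symmetry $\bar c(u_0,u_1)=c(u_1,s)$. This proves (3.4). ∎

**Lemma 3.3** Condition (3.1) holds if and only if $\phi$ is of Minkowski type or of Funk type.

**Proof:** $(\Leftarrow)$: The case $a=b$ is trivial. Otherwise combine (2.3), (3.2) and (3.3), using that $c$ is positive and nonincreasing.

$(\Rightarrow)$: By (3.4), the convex body $E_s=B_s(u)-c(s)u$ is independent of $u$. Since $u\in B_s(u)\subset\Omega$,
$$(1-c(s))\Omega\subset E_s,\qquad c(s)\Omega+E_s\subset\Omega.\tag{3.5}$$

If $\Omega$ is unbounded, the first inclusion forces $c\equiv1$. Then $E_s$ is a neighbourhood of $0$, and the second inclusion forces $\Omega=H$. As $B_s(u)=u+E_s$ for all $s$, the kernel is of Minkowski type.

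If $\Omega$ is bounded, the second inclusion gives $h_{E_s}\le(1-c(s))h_\Omega$ for the support functions. Since $E_s$ has positive width, $c(s)<1$. The first inclusion then gives the reverse inequality. Hence
$$B_s(u)=c(s)u+(1-c(s))\overline\Omega,$$
and $c(s)>0$ because this set lies in $\Omega$. By (2.1), $d_\Omega=-\log c(\phi)$ off the diagonal. The function $-\log c$ is strictly increasing, because the sets $B_s(u)$ are. Its range is $(0,\infty)$, because $d_\Omega$ takes every positive value. Its inverse is the required $\theta$. ∎

**Theorem 3.1** Let $\phi$ satisfy K.1–K.4 on $\Omega\subset\mathbb R^n$, $n\ge2$. The following are equivalent.

(a) For every single-valued, $C^1$, strongly monotone $T$ and every $f$, the function $D_{\alpha\beta}$ has no spurious stationary point.

(b) The same holds for all strongly convex quadratic programs over segments in $\Omega$.

(c) $\phi$ is of Minkowski type or of Funk type.

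In particular, (a) does not depend on $\alpha,\beta$. It fails for every kernel on an unbounded $\Omega\ne H$, and for every kernel on the interior of a polytope.

**Proof:** Clearly (a) implies (b). Lemmas 3.1 and 3.3 show that (b) implies (c).

Assume (c), and let $u$ be stationary. Let $X,Y$ be the two gradients (2.5) at $(u,T(u))$. Then $X+T'(u)^*Y=0$, and $\langle X,Y\rangle\ge0$ by Lemma 3.3. So
$$0=\langle X,Y\rangle+\langle T'(u)Y,Y\rangle\ge\delta\|Y\|^2.$$
Thus $Y=0$ and $X=0$, which means $a=b$ and $\nabla_1\phi(u,a)=0$. By (2.3), $a=u$, so $u$ solves (1.1).

The last assertions follow from Definition 2.2 and Remark 2.1. ∎

**Corollary 3.1** Let $\phi$ satisfy C.1–C.4 on a real Hilbert space of dimension at least two. Then (a) holds if and only if $\phi$ is translation invariant.

**Proof:** Strong convexity gives existence and uniqueness of $v_\rho$. For $v=v_\rho(u,w)$ and $v'=v_\rho(u',w')$, (2.4) gives
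$$2\lambda\rho\|v-v'\|\le\|w-w'\|+\rho\|\nabla_2\phi(u,v)-\nabla_2\phi(u',v)\|.$$
So $v_\rho$ is continuous. The proofs of (2.5), of Lemma 3.1 and of the implication (c)$\Rightarrow$(a) now apply unchanged.

If (a) holds, then so does (3.1), and it passes to the restriction of $\phi$ to each finite-dimensional subspace of dimension at least two. By Lemma 3.3 all these restrictions are translation invariant. Hence so is $\phi$. ∎

**Remark 3.1** The restriction on the dimension is needed. On $\mathbb R$, let $\vartheta(u)=1/(1+e^u)$. Put $\phi=(v-u)^2$ for $v\le u$. For $v>u$ put $\phi=r^2$, where $r>0$ solves
$$v-u=r+\vartheta(u)\frac r{1+r}.$$
Then $\phi$ is $C^1$ and $1/2\le\phi_{vv}\le3$ off the diagonal, so C.1–C.5 hold. The kernel is not translation invariant.

Here $\gamma=1$ for $v<u$, and $\gamma=1+\vartheta'(u)r/(1+r)$ for $v>u$. This is positive, and nonincreasing as $v$ moves away from $u$. By (3.2), $b$ lies between $u$ and $a$, so (3.3) gives (3.1). Property (a) follows as in Theorem 3.1.

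## 4. The local minimizers of the D-gap function $\widehat D_{\alpha\beta}$

**Lemma 4.1** Let $\phi$ be of Minkowski type or of Funk type, and let $\phi(u,v)=s>0$. Then the map $x\mapsto\nabla_2\phi(x,v+c(s)(x-u))$ is monotone on $\Omega$.

**Proof:** By (2.2), any point of $\Omega$ can serve as base point. So it suffices to compare the values at $u$ and $u'=u+\xi$. The sets $B_s(u)$ and $B_s(u')$ are translates, so these values are $\mu e$ and $\mu'e$, with the same unit vector $e$ and $\mu,\mu'>0$.

Exchanging the points if necessary, assume $\langle e,\xi\rangle\le0$. For small $\varepsilon>0$ let $s_\varepsilon=\phi(u,v+\varepsilon e)>s$. By (2.2) and convexity,
$$s_\varepsilon=\phi\big(u',v+\varepsilon e+c(s_\varepsilon)\xi\big)\ge s+\mu'\big\langle e,\varepsilon e+(c(s_\varepsilon)-c(s))\xi\big\rangle\ge s+\varepsilon\mu'.$$
Letting $\varepsilon\downarrow0$ gives $\mu\ge\mu'$. Hence $\langle\mu'e-\mu e,\xi\rangle\ge0$. ∎

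**Lemma 4.2** Let $\phi$ be of Minkowski type or of Funk type, and let $T:H\to C(H)$ be maximal monotone and strongly monotone. Then every local minimizer $u$ of $\widehat D_{\alpha\beta}$ solves (1.1).

**Proof:** Choose $w\in T(u)$ with $\Delta(u,w)=\widehat D_{\alpha\beta}(u)$. Let $a,b$ and the gradients $X,Y$ be as in (2.5). By Lemma 3.3, $\langle X,Y\rangle\ge0$.

*Step 1: $a=b$.* By Lemma 2.2(i), for $t>0$ there are $p_t,q_t$ with
$$w+tq_t\in T(u+tp_t),\qquad p_t+q_t=-(X+Y).$$
Since $\langle p_t,q_t\rangle\ge\delta\|p_t\|^2$, these vectors are bounded. Let $(p,q)$ be a cluster point as $t\downarrow0$. Local minimality gives $\langle X,p\rangle+\langle Y,q\rangle\ge0$. Therefore
$$-\|p+Y\|^2=\langle p+Y,q+X\rangle\ge\langle p,q\rangle\ge\delta\|p\|^2.$$
So $p=Y=0$. Thus $a=b$, and $\widehat D_{\alpha\beta}(u)=(\beta-\alpha)\phi(u,a)$ by (2.6).

*Step 2: $a=u$.* Suppose not. For $0<t\le1$ put
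$$a_t=u+t(a-u),\qquad s_t=\phi(u,a_t),$$
$$V_t(x)=a_t+c(s_t)(x-u),\qquad F_t(x)=\alpha\nabla_2\phi(x,V_t(x)).$$
Then $\phi(x,V_t(x))=s_t$, and $s_t<s_1$ for $t<1$. Each $F_t$ is monotone by Lemma 4.1.

Let $C\subset\Omega$ be a closed ball centred at $u$. The points $y_t=V_t^{-1}(a)$ tend to $u$ as $t\uparrow1$, and $-w-F_1(u)\in\partial f(a)=\partial f(V_t(y_t))$. By Lemma 2.2, for $t$ near $1$ the operator $T+(F_t+N_C)+\partial f\circ V_t$ is maximal monotone with bounded domain. So there are $x_t\in C$ and $w_t\in T(x_t)$ with
$$0\in w_t+F_t(x_t)+\partial f(V_t(x_t))+N_C(x_t).\tag{4.1}$$
The monotonicity of $\partial f$ and of $N_C$ gives
$$\langle w_t-w+F_t(x_t)-F_1(u),\,x_t-y_t\rangle\le0.$$
Now $T$ is bounded on $C$, $F_t\to F_1$ uniformly on $C$, and $F_1$ is monotone. Hence $\delta\|x_t-u\|^2\le o(1)$.

For $t$ near $1$ we thus have $x_t\in\operatorname{int}C$, and (4.1) says that $v_\alpha(x_t,w_t)=V_t(x_t)$. For such $t<1$, (2.6) gives
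$$\widehat D_{\alpha\beta}(x_t)\le(\beta-\alpha)s_t<(\beta-\alpha)s_1=\widehat D_{\alpha\beta}(u).$$
This contradicts local minimality. So $a=u$, and $u$ solves (1.1). ∎

**Theorem 4.1** Let $\phi$ satisfy K.1–K.4 on $\Omega\subset\mathbb R^n$, $n\ge2$. Each of the following is equivalent to the conditions of Theorem 3.1.

(d) For every single-valued, Lipschitz, strongly monotone $T$ and every $f$, the function $D_{\alpha\beta}$ has no spurious local minimizer.

(e) For every maximal monotone, strongly monotone $T:H\to C(H)$ and every $f$, the function $\widehat D_{\alpha\beta}$ has no spurious local minimizer.

**Proof:** Lemma 4.2 shows that (c) implies (e). Continuous monotone maps on $H$ are maximal, so (e) implies (d). Lemmas 3.1 and 3.3 show that (d) implies (c). ∎

For the kernels of [1], the failure already occurs in a very simple class of problems.

**Theorem 4.2** Let $\phi$ satisfy C.1–C.5 on $\mathbb R^n$, $n\ge2$, and suppose that it is not translation invariant. Then $D_{\alpha\beta}$ has a spurious local minimizer for some strongly convex quadratic program over a hyperplane.

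**Proof:** For a hyperplane $S$ put $e_S(u)=\min_{v\in S}\phi(u,v)$. This function is continuous.

Suppose first that every $e_S$ is constant on each hyperplane parallel to $S$. Fix $s>0$, and let $h(u,\cdot)$ be the support function of $B_s(u)-u$. Since $S$ meets $B_s(u)$ exactly when $e_S(u)\le s$, the value $h(u,\nu)$ depends on $u$ only through $\langle u,\nu\rangle$. For orthonormal $\nu,e$, apply the convexity of $h(u,\cdot)$ at $u=t\nu+(r/\varepsilon)e$:
$$2h(t\nu,\nu)\le h\big((t+r)\nu,\nu+\varepsilon e\big)+h\big((t-r)\nu,\nu-\varepsilon e\big).$$
Letting $\varepsilon\to0$ shows that $t\mapsto h(t\nu,\nu)$ is midpoint convex on $\mathbb R$. Its values lie in $[0,\sqrt{s/\lambda}]$, so it is constant. Thus $B_s(u)-u$ is independent of $u$ for every $s$, contrary to the hypothesis.

So there are a hyperplane $S=\{\ell=0\}$, with $\ell$ affine, and points with $\ell(u_1)=\ell(u_2)$ and $e_S(u_1)>e_S(u_2)$. Since $e_S$ vanishes on $S$, we may assume $\ell(u_1)>0$. Moving $u_2$ slightly, we arrange $\ell(u_2)>\ell(u_1)$.

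Parametrize the line through $u_1,u_2$ as $z(t)$, with $\ell(z(t))=t$. Since $e_S\ge\lambda\operatorname{dist}(\cdot,S)^2$, there are $0<t_1<t_2<t_3$ with
$$e_S(z(t_2))<\min\{e_S(z(t_1)),e_S(z(t_3))\}.$$
Put $y(u)=u-z(\ell(u))$, and consider the minimization over $S$ of
$$q(u)=\tfrac N2\|y(u)\|^2+\tfrac12\ell(u)^2,\qquad N>0.$$
The component of $T=\nabla q$ parallel to $S$ is $Ny(u)$. By (2.6), $D_{\alpha\beta}\ge(\beta-\alpha)e_S$. Equality holds on the line, where $v_\alpha=v_\beta$ minimizes $\phi(u,\cdot)$ over $S$.

Consider the compact cylinder $\{t_1\le\ell\le t_3,\ \|y\|\le\eta\}$. For small $\eta$, independent of $N$, we have $D_{\alpha\beta}>D_{\alpha\beta}(z(t_2))$ on its two ends. On its lateral boundary, (2.4) and C.5 give $N\eta\le\beta k\|v_\beta-u\|$, so
$$D_{\alpha\beta}(u)\ge(\beta-\alpha)\lambda\Big(\frac{N\eta}{\beta k}\Big)^2.$$
For large $N$, the minimum over the cylinder is therefore attained at an interior point. This point is not in $S$, so it is spurious. ∎

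**Remark 4.1** Theorem 4.2 applies to the Bregman kernel $h(v)-h(u)-\langle\nabla h(u),v-u\rangle$ of every nonquadratic $C^2$ function $h$ with $2\lambda I\le\nabla^2h\le kI$. Indeed, translation invariance would make $\nabla^2h$ constant.

## 5. The local minimizers of the D-gap function $D_{\alpha\beta}$ for set-valued operators

The two minima in $D_{\alpha\beta}$ may be attained at different elements of $T(u)$. Because of this, $\widehat D_{\alpha\beta}$ cannot be replaced by $D_{\alpha\beta}$ in Theorem 4.1(e), even for the quadratic kernel.

**Theorem 5.1** Let $\phi$ satisfy K.1–K.4 on $\Omega\subset\mathbb R^n$, $n\ge2$, and let $u_0\in\Omega$. There are a segment $S\subset\Omega$, with indicator function $f$, and a maximal monotone, strongly monotone $T:H\to C(H)$ for which $u_0$ is a spurious strict local minimizer of $D_{\alpha\beta}$.

**Proof:** *Step 1: the segment.* Choose $v_0\in\Omega\setminus\{u_0\}$ and a vector $e$, not parallel to $v_0-u_0$, with $\langle\nabla_2\phi(u_0,v_0),e\rangle<0$. By K.4 we can rescale $e$ by a positive factor so that $v_0+e\in\Omega$ and $\phi(u_0,v_0+e)>\phi(u_0,v_0)$. For small $\eta>0$ put
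$$S=\{v_0+te:-\eta\le t\le1\}\subset\Omega.$$
Then $u_0\notin S$, so $u_0$ is not a solution for any $T$.

Write $\kappa(u,t)=\phi(u,v_0+te)$ and $p(u)=-\partial_t\kappa(u,0)$, so that $p(u_0)>0$. We have
$$\psi_\rho(u,w)=\langle w,u-v_0\rangle+\chi_\rho(u,\langle w,e\rangle),\qquad\chi_\rho(u,\omega)=\max_{-\eta\le t\le1}\{-\omega t-\rho\kappa(u,t)\}.$$
The function $\chi_\rho$ is $C^1$, and $\partial_\omega\chi_\rho=-t_\rho$, where the maximizer $t_\rho$ has the sign of $\rho p(u)-\omega$. So $\chi_\rho(u,\cdot)$ decreases strictly up to $\rho p(u)$, where it equals $-\rho\kappa(u,0)$, and increases strictly afterwards.

Fix $\omega_+\in(\alpha p(u_0),\beta p(u_0))$. Fix $\omega_-<0$ so negative that $t_\alpha=t_\beta=1$ at $(u_0,\omega_-)$. Put
$$d_0=-\alpha\kappa(u_0,0)-\chi_\beta(u_0,\omega_+).$$
Then
$$(\chi_\alpha-\chi_\beta)(u_0,\omega_\pm)>d_0.\tag{5.1}$$
For $\omega_+$ this holds because $\omega_+\ne\alpha p(u_0)$. For $\omega_-$ the left side is $(\beta-\alpha)\kappa(u_0,1)$, which exceeds $(\beta-\alpha)\kappa(u_0,0)\ge d_0$.

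*Step 2: the operator.* Choose $\nu$ with $\langle\nu,e\rangle=1$ and $\langle\nu,v_0-u_0\rangle=0$. Put
$$\ell(u)=\langle\nu,u-u_0\rangle,\qquad j(u)=\max\{\omega_-\ell(u),\omega_+\ell(u)\},$$
$$q(u)=\tfrac12\|u-u_0-\ell(u)e\|^2+\tfrac12\ell(u)^2.$$
The function $q$ is strongly convex, and $\langle\nabla q(u),e\rangle=\ell(u)$. Define
$$T(u)=N\nabla q(u)+L\|u-u_0\|\nu+\partial j(u).$$
Its values are nonempty and compact. For any $L>0$, it is strongly monotone and maximal monotone once $N$ is large, by Lemma 2.2.

*Step 3: local minimality.* Off the hyperplane $\{\ell=0\}$, the map $T$ is single-valued, and $\langle T(u),e\rangle\to\omega_\pm$ as $u\to u_0$ with $\pm\ell(u)>0$. By (5.1), $D_{\alpha\beta}(u)>d_0$ at all such points near $u_0$.

On the hyperplane we have $\langle\nu,u-v_0\rangle=0$, so $\langle w,u-v_0\rangle$ is the same for all $w\in T(u)$. The values $\langle w,e\rangle$ fill the interval $[\omega_-,\omega_+]+L\|u-u_0\|$. For $u$ near $u_0$, this interval contains $\alpha p(u)$ and lies to the left of $\beta p(u)$. Hence
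$$\begin{aligned}D_{\alpha\beta}(u)&=-\alpha\kappa(u,0)-\chi_\beta\big(u,\omega_++L\|u-u_0\|\big)\\&=d_0+\langle\zeta,u-u_0\rangle+Lt_*\|u-u_0\|+o(\|u-u_0\|).\end{aligned}$$
Here the vector $\zeta$ and the number $t_*=t_\beta(u_0,\omega_+)>0$ do not depend on $L$ or $N$. Choose $L>\|\zeta\|/t_*$, and then choose $N$ as in Step 2. We obtain $D_{\alpha\beta}(u)>d_0=D_{\alpha\beta}(u_0)$ for all $u\ne u_0$ near $u_0$. ∎
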